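\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\step}[2]{\smallbreak\noindent\textbf{Step #1} \textit{(#2)}.}
\numberwithin{equation}{section}

\title[A lower bound for synthetic gradient descent]{A tower-type lower bound for synthetic gradient descent in discrete-time distribution steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{distribution steering, Markov policies, gradient methods, iteration complexity}

\begin{document}

\begin{abstract}
We study the synthetic gradient method for steering a distribution to a point in $T\ge3$ stages with unconstrained controls. For a planar integrator with Gaussian initial state, we construct smooth initial policies of quadratic growth from which halving the cost takes a tower of $T-2$ exponentials of iterations. This holds for every constant step size, and for every choice of step sizes that never raises the cost above its initial value. The height is exact: we prove linear convergence with a step whose inverse is a tower of the same height, provided that the input matrices do not depend on the state, the last one is onto, and the initial closed-loop maps are smooth, polynomially bounded together with their derivatives, and bounded at the first stage.
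\end{abstract}

\maketitle

\section{Introduction}

To steer a distribution in discrete time is to choose feedback laws that bring a random initial state close to a prescribed law after $T$ transitions; see, e.g., \cite{Bakolas,Terpin}. Dom\'inguez Corella and Gonz\'alez-S\'anchez \cite{DG} measure the error by $\frac12\mathbb E|x_T-\mathfrak t(x_0)|^2$, where $\mathfrak t$ is a given transport map. They prove a Pontryagin principle for optimal Markov policies and extract from it a descent scheme, the \textit{synthetic gradient method}. The scheme is offered as a heuristic and is tested with $T=1$ and $T=3$.
\smallbreak
In this paper, we ask how good a convergence guarantee for this method can be. We work in the setting of the second example of \cite{DG}: the target is $\mathfrak t=0$, and the controls are unconstrained and enter additively. Write $\exp_j$ for the $j$-fold iterated exponential. We prove three results.
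\begin{itemize}
\item Theorem \ref{lower} gives, for $T\ge3$ and large $L$, a smooth initial policy of size $L$ and quadratic growth for a planar integrator, from which the method needs at least $\exp_{T-2}(L)$ iterations to halve the cost. It covers constant steps and all step rules that keep the cost at most at its initial value, exact line search included.
\item Theorem \ref{upper} shows that a constant step $1/\exp_{T-2}(L^c)$ gives linear convergence. Here the last input matrix must be onto, the first state must be bounded, the data must obey polynomial bounds with constant $L$, and $c$ depends on $T$ and the degree of these bounds. The example above satisfies these hypotheses, so its tower has height exactly $T-2$.
\item Theorem \ref{near} treats the scalar integrator with uniform initial law. After a quadratic perturbation of an optimal policy, however small, every constant step between $1/\exp_{T-\tau}(1)$ and $1/2$ sends the cost to infinity. The integer $\tau$ depends only on the perturbation, and $T>\tau$.
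\end{itemize}
In the examples, the open-loop problem is a convex quadratic one and a linear policy has zero cost. The difficulty is created by the method. Near a local maximum of the cost-to-go, each feedback law becomes exponentially steeper than the one that follows it, and the step size has to resolve the steepest of them.
\smallbreak
The closest earlier work that we know of is the following. Reisinger, Stockinger and Zhang \cite[Section 2.2]{RSZ} observe, in continuous time, that a gradient step over feedback maps differentiates the current feedback and may lose regularity. They prove linear convergence, under suitable conditions, for a different update that avoids this derivative. Bartlett, Evans and Long \cite{BEL} consider functional derivatives of a quadratic loss over compositions of maps, and show that near-identity critical points are global minimizers. Neither paper bounds the number of iterations of the method considered here. Among lower bounds for related methods, Li, Wei, Chi and Chen \cite{Li} show that softmax policy gradient can need a number of iterations doubly exponential in the effective horizon, and Shamir \cite{Shamir} obtains a bound exponential in the depth for scalar linear networks. For fixed $L$, our bound exceeds every tower of fixed height as $T\to\infty$.
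\smallbreak
We also mention the sources of some ingredients. That diverging trajectories make value functions steep is a theme of \cite{WHG}. The relation between consecutive slopes in Section \ref{mech} is analogous to the balancedness law for deep linear networks \cite{ACH}. Letting a rare overshoot dominate an expectation is the idea used for Euler's scheme in \cite{HJK}. The estimate of a logarithmic derivative in Section \ref{proofnear} is Tur\'an's argument \cite{Turan}.
\smallbreak
Section 2 describes the method, states the results and explains the mechanism behind them. Section 3 contains the proofs.
\smallbreak
{\sc Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. Smooth means $C^\infty$. We set $\exp_0(s)=s$ and $\exp_{j+1}(s)=\exp(\exp_j(s))$. Empty products equal $1$ and empty compositions equal $\id$.

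\section{Problem formulation and results}

\subsection{The model}
The initial state $x_0\in\R^n$ has law $\mu$. Under a Markov policy $\varphi=\{\varphi_t\}_{t=0}^{T-1}$, with $\varphi_t:\R^n\to\R^m$, the states and the cost are
\[
x_{t+1}=g_t(x_t)+B_t\varphi_t(x_t),\qquad \J(\varphi)=\tfrac12\mathbb E|x_T|^2,
\]
where the $B_t$ are $n\times m$ matrices. The closed-loop maps, the end-point maps and the costs-to-go are
\[
F_t=g_t+B_t\varphi_t,\qquad G_t=F_{T-1}\circ\dots\circ F_t,\qquad V_t=\tfrac12|G_t|^2 .
\]
For smooth $F_t$, the synthetic gradient of \cite[(2.6)]{DG} is
\[
[\nabla\J(\varphi)]_t(x)=B_t^\top\nabla V_{t+1}(F_t(x)).
\]
Indeed, for $\mathfrak t=0$ the random variable that is conditioned on $x_t=x$ in \cite{DG} is a function of $x_t$. We use this function at every $x\in\R^n$, that is, we restart the system from $x$.

Given step sizes $\alpha_k>0$, the method is $\varphi^{k+1}=\varphi^k-\alpha_k\nabla\J(\varphi^k)$. Algorithm 1 of \cite{DG} is the case of a constant step. With a superscript $k$ for the objects attached to $\varphi^k$, the iteration reads
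\begin{equation}\label{iter}
F_t^{k+1}=\big(\id-\alpha_kB_tB_t^\top\nabla V_{t+1}^k\big)\circ F_t^k,\qquad t=0,\dots,T-1 .
\end{equation}
In particular, the iterates remain smooth.

\subsection{A lower bound}
Let $n=m=2$, write $x=(p,q)$, and consider
\begin{equation}\label{planar}
x_{t+1}=x_t+\diag(1,\tfrac12)\,\varphi_t(x_t),\qquad \mu=\mathcal N(0,I).
\end{equation}
Let $\chi(p)=\exp(-1/p^2)$, with $\chi(0)=0$. Fix a smooth even function $\omega:\R\to[\frac9{10},1]$ that equals $1-p^2$ for $|p|\le\frac14$ and $\frac9{10}$ for $|p|\ge1$. For $T\ge3$ and $L\ge1$, let $\varphi^0$ be the policy with closed-loop maps
\begin{equation}\label{init}
\begin{aligned}
F_0^0(x)&=(\chi(p),0), & F_1^0(x)&=(Lp,p^2),\\
F_t^0(x)&=(Lp,q)\quad(2\le t\le T-2),\qquad & F_{T-1}^0(x)&=(L\omega(p),q).
\end{aligned}
\end{equation}
This policy has bounded second derivatives, so it has the regularity required of policies in \cite[Theorem 2.2]{DG}. The optimal value is zero.

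\begin{theorem}\label{lower}
There is an absolute constant $L_0$ such that the following holds for \eqref{planar}--\eqref{init}, for all $T\ge3$ and $L\ge L_0$.
\begin{enumerate}
\item[(a)] Let $\J(\varphi^l)\le\frac12\J(\varphi^0)$. Suppose either that the step size is constant, or that $\J(\varphi^k)\le\J(\varphi^0)$ for all $k\le l$. Then
\[
l\ge\exp_{T-2}(L).
\]
\item[(b)] For every constant step size $\alpha\ge1/\exp_{T-2}(L)$, we have $\J(\varphi^k)\to+\infty$.
\end{enumerate}
\end{theorem}

Under the second alternative in (a), the steps may go up and down and may be chosen with full knowledge of the problem. Some restriction on them is necessary: the steps $\alpha_0=1$ and $\alpha_1=4$ give $F_{T-1}^2=0$, although the first of them raises the cost. Some growth of the data is necessary too. If $F_{T-1}^0$ is bounded, then \eqref{iter} with $t=T-1$ shows that the cost for \eqref{planar} tends to zero geometrically for every constant step in $(0,2)$.

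\subsection{An upper bound of the same height}
We return to the general model.

\begin{theorem}\label{upper}
Let $T\ge2$, $d\ge1$ and $L\ge2$, and suppose that
\begin{itemize}
\item[(i)] $\|B_t\|\le L$ for all $t$, and the eigenvalues of $B_{T-1}B_{T-1}^\top$ are at least $1/L$;
\item[(ii)] the maps $F_t^0$ are smooth, and $\|D^jF_t^0(x)\|\le L(1+|x|)^d$ for all $x\in\R^n$, $1\le t\le T-1$ and $0\le j\le T$.
\end{itemize}
Put $c=4(2d+2)^{T^2}$ and use a constant step size $\alpha\le1/\exp_{T-2}(L^c)$. Then
\[
V_0^{k+1}(x)\le(1-\alpha/L)^2\,V_0^k(x)\qquad\text{for all $k\ge0$ and all $x$ with } |F_0^0(x)|\le L .
\]
In particular, if $|F_0^0(x_0)|\le L$ almost surely, then $\J(\varphi^k)\le(1-\alpha/L)^{2k}\J(\varphi^0)$.
\end{theorem}

The example in \cite[Section 2.4.2]{DG} satisfies (i) and (ii). For it, the theorem gives convergence on any given bounded set of initial states when the step is small enough. We make no claim about its Gaussian tails.

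\begin{corollary}\label{exact}
Let $T\ge3$. There is $c'$, depending only on $T$ and $\omega$, with the following property. For \eqref{planar}--\eqref{init} with $L\ge L_0$, the least number of iterations that halves the cost, over all step sizes allowed in Theorem \ref{lower}(a), lies between $\exp_{T-2}(L)$ and $\exp_{T-2}(L^{c'})$.
\end{corollary}

\subsection{An example near an optimal policy}
The policy \eqref{init} has large gains and a flat first stage. Neither is needed to defeat constant steps. Let $n=m=1$, $x_{t+1}=x_t+\varphi_t(x_t)$, and let $\mu$ be uniform on $[-1,1]$. The policy $(0,\dots,0,-\id)$ is optimal. We perturb its last component and start from
\begin{equation}\label{scalar}
\varphi_0^0=\dots=\varphi_{T-2}^0=0,\qquad \varphi_{T-1}^0(x)=-x+\varepsilon(1-x^2).
\end{equation}
The initial cost is $4\varepsilon^2/15$ for every horizon.

\begin{theorem}\label{near}
For every $\varepsilon>0$ there is an integer $\tau$ such that, for all $T>\tau$ and every constant step size $\alpha$ with
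\[
1/\exp_{T-\tau}(1)\le\alpha\le1/2,
\]
the iterates starting from \eqref{scalar} satisfy $\J(\varphi^k)\to+\infty$.
\end{theorem}

Theorem \ref{upper} applies here with $d=2$ and $L=\max\{2,2\varepsilon\}$, so sufficiently small steps do converge.

\subsection{The mechanism}\label{mech}
Both examples reduce to one scalar recursion, in which the stages are numbered backwards. Fix an integer $N\ge1$, numbers $\lambda\ge1$ and $\gamma_k,\beta_k\ge0$, and any smooth even function $\omega$ that equals $1-p^2$ on $[-\frac14,\frac14]$. Start from $P_1^0=\dots=P_N^0=\lambda\id$ and $P_{N+1}^0=\id$. Put $H_j^k=P_1^k\circ\dots\circ P_j^k$ and, for $0\le j\le N$,
\begin{equation}\label{rec}
P_{j+1}^{k+1}=S_j^k\circ P_{j+1}^k,\qquad
S_j^k(y)=y-\frac{\gamma_k}{4}\frac{d}{dy}\Big[\omega\big(H_j^k(y)\big)^2\Big]-\mathbf 1_{\{j=N\}}\,\beta_ky^3 .
\end{equation}
All these maps are odd. Define
\[
a_j(k)=(P_j^k)'(0),\qquad A_j(k)=a_1(k)\cdots a_j(k),\qquad e_j(k)=\gamma_kA_{j-1}(k)^2 .
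\]
Differentiating \eqref{rec} at the origin gives
\begin{equation}\label{slopes}
a_j(k+1)=a_j(k)\big(1+e_j(k)\big),\qquad e_1(k)=\gamma_k,\qquad e_{j+1}(k)=a_j(k)^2e_j(k).
\end{equation}
Thus $a_j(k)\ge1$ is nondecreasing in $k$, and $e_j(k)$ is nondecreasing in $j$. For infinitesimal steps, \eqref{slopes} suggests that $\log a_{j+1}-\frac12a_j^2$ is conserved. Part (a) below is a rigorous discrete substitute. Part (b) says that a large slope forces some states to overshoot.

\begin{proposition}\label{core}
Let $k\ge0$.
\begin{enumerate}
\item[(a)] Let $1\le j\le N$ and $\sigma\ge2$. Let $\mathcal G\subset\{0,\dots,k-1\}$ be such that $e_N(i)\le1$ for all $i\in\mathcal G$ and $\sum_{i\in\mathcal G}e_j(i)\ge4\sigma$. Then $a_N(k)\ge\big(\exp_{N-j+1}(\sigma)\big)^2$.
\item[(b)] Suppose that $\gamma_i>0$ and $\beta_i\le\gamma_i$ for all $i\le k$, and put $\eta=\big(80\cdot20^NA_{N+1}(k)\big)^{-1}$. Then
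\[
P_{N+1}^{k+1}(z)\ge\frac{\gamma_kA_N(k)}{640\cdot20^N}\qquad\forall z\in[\eta/2,\eta].
\]
\end{enumerate}
\end{proposition}

The overshoot affects only an interval of length $\eta/2$, and $\eta$ can be exponentially small in $A_N(k)^2$. The flat function $\chi$ in \eqref{init} makes the probability of this interval only polynomially small in $A_N(k)$, so that a single overshoot is visible in the cost.

\section{Proofs}

\subsection{Proof of Proposition \ref{core}}
\step{1}{The tower}
For $l\le N$, let $\tilde a_l(i)$ be the product of the numbers $1+e_l(h)$ over $h\in\mathcal G$ with $h<i$. Then $\tilde a_l(i)\le a_l(i)$. For $i\in\mathcal G$, all of $e_1(i),\dots,e_N(i)$ lie in $[0,1]$, and $\log(1+s)\ge s/2$ on this interval. Hence, for $i\in\mathcal G$ and $l<N$,
\[
\tilde a_l(i+1)^2-\tilde a_l(i)^2\le3a_l(i)^2e_l(i)=3e_{l+1}(i)\le6\log\big(1+e_{l+1}(i)\big).
\]
Put $u_l=\tilde a_l(k)^{1/2}$. Summing over $i\in\mathcal G$ gives $\log u_{l+1}\ge(u_l^4-1)/12$, which is at least $u_l$ when $u_l\ge3$. Moreover, $\log u_j\ge\frac14\sum_{i\in\mathcal G}e_j(i)\ge\sigma$, so $u_j\ge3$. Therefore $u_N\ge\exp_{N-j+1}(\sigma)$, and (a) follows.

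\step{2}{The update near the origin}
For (b), put $\delta_j=20^{-j}/4$ and consider the following assertion.
\begin{itemize}
\item[$(C_j)$] For every $i\le k$, the function $H_j^i$ extends holomorphically from the real diameter of the disc $A_j(i)|y|\le\delta_j$ to a neighbourhood of this disc, and $|H_j^i(y)|\le2A_j(i)|y|$ on the disc.
\end{itemize}
Clearly $(C_0)$ holds. Assume $(C_j)$ for some $j\le N$, fix $i\le k$, and write $H=H_j^i$ and $A=A_j(i)$. On the smaller disc $A|y|\le\delta_j/2$ we have $|H|\le\frac14$, and $|H'|\le4A$ by Cauchy's estimate. There, $S_j^i$ extends holomorphically as
\[
S_j^i(y)=y\big(1+e_{j+1}(i)\Psi_i(y)\big),\qquad
\Psi_i(y)=(1-H^2)\,\frac{H}{Ay}\,\frac{H'}{A}-\mathbf 1_{\{j=N\}}\frac{\beta_iy^2}{\gamma_iA^2}.
\]
The first term of $\Psi_i$ is even, equals $1$ at the origin and has modulus at most $16$. By the Schwarz lemma for a double zero, it differs from $1$ by at most $17(2A|y|/\delta_j)^2$. The second term has modulus at most $|y|^2$. Thus
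\begin{equation}\label{psi}
|\Psi_i(y)-1|\le70\,(A|y|/\delta_j)^2\qquad\text{if } A|y|\le\delta_j/2 .
\end{equation}
The Schwarz lemma applied to $H(y)/(Ay)-1$ also gives
\begin{equation}\label{Hlin}
|H(y)|\le\big(1+\tfrac3{16}\big)A|y|\qquad\text{if } A|y|\le\delta_j/16 .
\end{equation}

\step{3}{Bounded distortion}
Still assuming $(C_j)$, write $a(h)=a_{j+1}(h)$ and $e(h)=e_{j+1}(h)$. Fix $i\le k$ and a complex $z$ with $A_{j+1}(i)|z|\le\delta_{j+1}$. Let $y_0=a(0)z$ and $y_{h+1}=S_j^h(y_h)$. We claim that, for all $h\le i$, the point $y_h$ is defined and
\begin{equation}\label{dist}
|y_h-a(h)z|\le\tfrac14a(h)|z|,\qquad A_j(h)|y_h|\le\delta_j/16 .
\end{equation}
The second inequality follows from the first, because $\frac54\delta_{j+1}=\delta_j/16$. The first is trivial for $h=0$. If both hold for all indices less than $h$, then
\[
y_h=a(h)z\prod_{l<h}(1+\zeta_l),\qquad \zeta_l=\frac{e(l)}{1+e(l)}\big(\Psi_l(y_l)-1\big).
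\]
By \eqref{slopes}, we have $2e(l)a(l)^2\le a(l+1)^2-a(l)^2$. Together with \eqref{psi}, this gives
\[
\sum_{l<h}|\zeta_l|\le70\cdot\frac{25}{16}\,\frac{A_j(i)^2|z|^2}{\delta_j^2}\sum_{l<h}e(l)a(l)^2
\le70\cdot\frac{25}{32}\Big(\frac{\delta_{j+1}}{\delta_j}\Big)^2<\frac15 .
\]
Since $\exp(1/5)-1<1/4$, the claim follows.

The map $z\mapsto y_i$ is a holomorphic extension of $P_{j+1}^i$, and $H_{j+1}^i=H_j^i\circ P_{j+1}^i$. So \eqref{Hlin} and \eqref{dist} imply $(C_{j+1})$. By induction, \eqref{psi} and \eqref{dist} hold for $j=N$.

\step{4}{The overshoot}
Take $j=N$, $i=k$ and $z\in[\eta/2,\eta]$, noting that $\eta=\delta_{N+1}/A_{N+1}(k)$. By \eqref{dist}, the real number $y_k=P_{N+1}^k(z)$ is at least $\frac38\delta_{N+1}/A_N(k)$. By \eqref{psi}, we have $\Psi_k(y_k)\ge1-70/256>\frac12$. Hence
\[
P_{N+1}^{k+1}(z)\ge\tfrac12\gamma_kA_N(k)^2y_k\ge\tfrac18\delta_{N+1}\gamma_kA_N(k),
\]
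which is (b). \qed

\subsection{Proof of Theorem \ref{lower}}
Put $N=T-2$ and $W=\exp_N(L)$. An absolute constant $C_0\ge1$ is fixed in Step 2, and we take $L_0=200C_0$.

\step{1}{The form of the iterates}
Let $\rho_k=\prod_{i<k}(1-\alpha_i)$. For $1\le t\le T-1$, define
\[
b_t^0=1,\qquad b_t^{k+1}=b_t^k\Big(1-\frac{\alpha_k}4\big(b_{t+1}^k\cdots b_{T-1}^k\big)^2\Big),\qquad \kappa_k=b_1^k\cdots b_{T-1}^k .
\]
Consider \eqref{rec} with $\lambda=L$, $\gamma_k=2L^2\alpha_k\rho_k^2$ and $\beta_k=2\alpha_k\kappa_k^2$. We claim that
\[
\begin{aligned}
F_0^k(x)&=\big(P_{N+1}^k(\chi(p)),0\big), & F_1^k(x)&=\big(P_N^k(p),b_1^kp^2\big),\\
F_t^k(x)&=\big(P_{T-1-t}^k(p),b_t^kq\big)\quad(2\le t\le T-2),\qquad & F_{T-1}^k(x)&=\big(\rho_kL\omega(p),b_{T-1}^kq\big).
\end{aligned}
\]
Suppose that this holds for $k$. Then, for $1\le t\le T-1$, the function $V_t^k$ is the sum of $\frac12\rho_k^2L^2\omega(H_{T-1-t}^k(p))^2$ and a second term. That term is $\frac12(b_t^k\cdots b_{T-1}^k)^2q^2$ if $t\ge2$, and $\frac12\kappa_k^2p^4$ if $t=1$. Inserting this in \eqref{iter} proves the claim for $k+1$.

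Let $p_0$ be the first coordinate of $x_0$, and let $Y_k=P_{N+1}^k(\chi(p_0))$. Then
\begin{equation}\label{cost}
\J(\varphi^0)\le\tfrac12(L^2+1)\le L^2,\qquad \J(\varphi^k)\ge\tfrac25\rho_k^2L^2+\tfrac12\kappa_k^2\,\mathbb E\,Y_k^4 .
\end{equation}
Since $\omega$ is constant outside $(-1,1)$, induction on $k$ also shows that, for $|y|\ge1$,
\begin{equation}\label{far}
P_j^k(y)=Ly\quad(1\le j\le N),\qquad S_N^k(y)=y-2\alpha_k\kappa_k^2y^3 .
\end{equation}

Let $K\le\infty$ be the first index with $\rho_K^2<\frac34$. We call a step $k<K$ \textit{short} if
\begin{equation}\label{short}
\gamma_k\le C_0L\big(L/a_N(k)\big)^{1/4},
\end{equation}
and \textit{long} otherwise. Since $a_N(k)\ge L$, a short step has $\gamma_k\le C_0L$, and hence $\alpha_k\le\frac12$.

\step{2}{A long step raises the cost}
Let $k<K$ be the first long step. We show that $\J(\varphi^{k+1})>\J(\varphi^0)$. If $\alpha_k\ge3$, then $\rho_{k+1}^2\ge3$ and this follows from \eqref{cost}. So assume that $\alpha_k<3$.

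The earlier steps are short. Hence, for $i\le k$, we have $\frac12\le\rho_i\le b_t^i\le1$ and $0<\beta_i\le\gamma_i$. Moreover,
\[
\sum_{i<k}\gamma_i\le2L^2\sum_{i<k}(\rho_i-\rho_{i+1})\le2L^2,\qquad \kappa_{k+1}\ge8^{-(N+1)} .
\]
Write $A=A_N(k)$, so that $A\ge L^{N-1}a_N(k)\ge L^N$. Let $\eta$ be as in Proposition \ref{core}(b), and let $\ell=\log(1/\eta)\ge1$. By \eqref{slopes}, we have $\log a_{N+1}(k)\le2L^2A^2$. Therefore $\ell\le CL^2A^2$, where $C$ denotes an absolute constant that may change.

The event $\Omega=\{\eta/2\le\chi(p_0)\le\eta\}$ is the event that $(\ell+\log2)^{-1/2}\le|p_0|\le\ell^{-1/2}$. The Gaussian density is bounded below on $[-1,1]$, so
\[
\mathbb P(\Omega)\ge\frac1{C\ell^{3/2}}\ge\frac1{CL^3A^3}.
\]
On $\Omega$, Proposition \ref{core}(b) gives $Y_{k+1}\ge\gamma_kA/(640\cdot20^N)$. Also $\alpha_k\ge\gamma_k/(2L^2)$. We can therefore fix an absolute constant $C_0\ge1$ such that
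\begin{equation}\label{two}
\tfrac12\kappa_{k+1}^2\,\mathbb E\big[Y_{k+1}^4\mathbf 1_\Omega\big]\ge\frac{\gamma_k^4A}{C_0^NL^3},\qquad
\alpha_k\kappa_{k+1}^2Y_{k+1}^2\ge\frac{\gamma_k^3A^2}{C_0^NL^2}\quad\text{on }\Omega .
\end{equation}
These estimates used only that the earlier steps are at most $\frac12$ and that $L\ge200$, so the choice of $C_0$ is not circular.

As the step is long, $\gamma_k^4A>C_0^4L^{N+4}$. The first expression in \eqref{two} thus exceeds $C_0^4L^2L^{N-1}/C_0^N\ge L^2$, and \eqref{cost} gives $\J(\varphi^{k+1})>\J(\varphi^0)$.

\step{3}{A constant step does not recover}
Suppose in addition that the step size is a constant $\alpha$. We show that $\J(\varphi^l)>\J(\varphi^0)$ for all $l>k$, and that $\J(\varphi^l)\to\infty$. If $\alpha\ge3$, then $\rho_l^2$ is multiplied by at least $4$ at each step, and \eqref{cost} applies.

Let $\alpha<3$. Then $0<\kappa_l\le1$ and $\kappa_{l+1}\ge4^{-(N+1)}\kappa_l$ for all $l$. Put $\xi_l=\alpha\kappa_l^2Y_l^2$. Since step $k$ is long, $\gamma_k^3\ge L^3/A$. So \eqref{two} gives, on $\Omega$,
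\[
\xi_{k+1}\ge L(L/C_0)^N\ge4^{N+2}.
\]
Whenever $\xi_l\ge4^{N+2}$, we have $|Y_l|\ge1$, and \eqref{far} gives $Y_{l+1}=(1-2\xi_l)Y_l$. It follows that $|Y_{l+1}|\ge|Y_l|$ and $\kappa_{l+1}|Y_{l+1}|\ge4\kappa_l|Y_l|$. In particular, $\xi_{l+1}\ge\xi_l$. Thus $\kappa_l^2\,\mathbb E[Y_l^4\mathbf 1_\Omega]$ is multiplied by at least $16$ at each step $l\ge k+1$. Both assertions follow from \eqref{cost} and Step 2.

\step{4}{Short steps are tiny}
Suppose that $K<\infty$ and that all steps $k<K$ are short. We show that
\begin{equation}\label{many}
\text{at least $W$ indices $k<K$ satisfy } \gamma_k\le1/W .
\end{equation}
Call $i<K$ \textit{bad} if $e_N(i)>1$. A bad index that is preceded by $r$ bad indices has $a_N(i)\ge2^rL$. By \eqref{short}, the sum of $\gamma_i$ over the bad indices is at most $C_0L\sum_{r\ge0}2^{-r/4}\le7C_0L$.

Let $s_k=\sum_{i<k}\gamma_i$, and suppose that $k<K$ and $s_k\ge(7C_0+16)L$. Apply Proposition \ref{core}(a) with $j=1$ and $\sigma=4L$, taking for $\mathcal G$ the indices less than $k$ that are not bad. Induction on $N$ shows that $\exp_N(4L)\ge W^4$, so we obtain $a_N(k)\ge W^8$. Since $W\ge\exp(L)\ge C_0L^{5/4}$, inequality \eqref{short} yields $\gamma_k\le1/W$.

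The sum of $\gamma_k$ over the indices with $s_k<(7C_0+16)L$ is at most $(8C_0+16)L\le L^2/8$. On the other hand, $\gamma_k\ge L^2(\rho_k^2-\rho_{k+1}^2)$, so $s_K\ge L^2(1-\rho_K^2)>L^2/4$. The numbers $\gamma_k$ that are at most $1/W$ therefore add up to at least $L^2/8\ge1$. This proves \eqref{many}.

\step{5}{Conclusion}
Under the hypotheses of (a), inequality \eqref{cost} gives $\rho_l^2<\frac34$, so $K\le l$. By Steps 2 and 3, no step $k<K$ is long. Hence $l\ge K\ge W$ by \eqref{many}.

For (b), Step 3 reduces the proof to finding a long step. If there were none, then $\alpha\le\frac12$ and $K<\infty$. Then \eqref{many} would contradict the inequality $\gamma_k\ge\frac32L^2\alpha>1/W$, which holds for all $k<K$. \qed

\subsection{Proofs of Theorem \ref{upper} and Corollary \ref{exact}}
\step{1}{The induction}
Put $\theta=1-\alpha/L$, $h=(2d+2)^T$ and $R_t=L^{h^t}$. Let $X_0=\{x:|F_0^0(x)|\le L\}$, and let $X_t=\{x:|x|\le R_t\}$ for $t\ge1$. If $R\ge L$ and $|x|\le R$, the bound in (ii) is at most $R^{2d+1}$. Hence, for $0\le t\le T-1$ and $x\in X_t$,
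\begin{equation}\label{room}
|F_t^0(x)|+L^2|G_t^0(x)|+1\le(L^2+2)R_t^{(2d+1)^T}\le R_{t+1}.
\end{equation}
Define $Q_{T-1}=R_T=L^{c/4}$ and $Q_t=\exp(Q_{t+1}^3)$ for $1\le t\le T-2$. Then $Q_t^4\le\exp(Q_{t+1}^4)$, so $Q_1^4\le\exp_{T-2}(L^c)\le1/\alpha$. For all $t\ge1$, it follows that
\begin{equation}\label{Q}
\alpha Q_t^3\le1,\qquad Q_t\ge L^{4^{T^2}}\ge2^{T+1}\,T\cdot T!\,L^3 .
\end{equation}
We prove the following statements, for all $k$, by backward induction on $t$:
\begin{align}
V_t^{k+1}&\le\theta^2V_t^k&&\text{on }X_t, &&0\le t\le T-1;\label{indA}\\
\|D^jG_t^k\|&\le\theta^kQ_t&&\text{on }X_t\text{ for }0\le j\le t+1, &&1\le t\le T-1.\label{indB}
\end{align}
The theorem is \eqref{indA} for $t=0$. Both statements hold for $t=T-1$, because $G_{T-1}^{k+1}=(I-\alpha B_{T-1}B_{T-1}^\top)G_{T-1}^k$ and this matrix has norm at most $\theta$.

Assume them for $t+1\le T-1$. Put $Q=Q_{t+1}$, $\Lambda=2^TL^2Q^2$ and $w_k=B_tB_t^\top\nabla V_{t+1}^k$. By Leibniz's rule, on $X_{t+1}$,
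\begin{equation}\label{w}
L^2\|D^2V_{t+1}^k\|\le\Lambda,\qquad \|D^jw_k\|\le\theta^{2k}\Lambda\quad(0\le j\le t+1).
\end{equation}
By \eqref{Q}, we have $\alpha\Lambda\le1$. We also note that $\sum_{k\ge0}\alpha\theta^{2k}\le L$.

\step{2}{Descent and confinement}
Fix $x\in X_t$. Put $y_k=F_t^k(x)$, $v_k=B_t^\top\nabla V_{t+1}^k(y_k)$ and $\nu_k=V_t^k(x)=V_{t+1}^k(y_k)$, so that $y_{k+1}=y_k-\alpha B_tv_k$. We claim that $|y_k|\le R_{t+1}-1$ for all $k$. For $k=0$ this follows from \eqref{room}.

Suppose that it holds up to $k$. For $i\le k$, \eqref{w} gives $|y_{i+1}-y_i|\le1$, so the segment from $y_i$ to $y_{i+1}$ lies in $X_{t+1}$. The induction hypothesis and Taylor's formula give
\begin{equation}\label{desc}
\nu_{i+1}\le\theta^2V_{t+1}^i(y_{i+1})\le\theta^2\Big(\nu_i-\frac\alpha2|v_i|^2\Big).
\end{equation}
Dividing by $\theta^{2i+2}$ and summing, we get $\sum_{i\le k}\alpha\theta^{-2i}|v_i|^2\le2\nu_0=|G_t^0(x)|^2$. By the Cauchy--Schwarz inequality,
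\[
|y_{k+1}-y_0|\le L\sum_{i\le k}\alpha|v_i|\le L^{3/2}|G_t^0(x)| .
\]
Now \eqref{room} proves the claim for $k+1$. Thus \eqref{desc} holds for all $i$, and it implies \eqref{indA}.

\step{3}{Growth of the derivatives}
Let $t\ge1$. Let $M_k$ be the largest of $1$ and the numbers $\|D^jF_t^k(x)\|^{1/j}$ for $1\le j\le t+1$. Then $M_0\le Q$. Fa\`a di Bruno's formula for a $j$th derivative is a sum over at most $j!$ set partitions. So \eqref{iter}, \eqref{w} and Step 2 give
\[
\|D^jF_t^{k+1}(x)\|\le\big(1+T!\,\alpha\theta^{2k}\Lambda\big)M_k^j,\qquad 1\le j\le t+1 .
\]
Consequently, $M_k\le Q\exp(T!\,L\Lambda)$ for all $k$. The same formula, applied to $G_t^k=G_{t+1}^k\circ F_t^k$, gives for $0\le j\le t+1$
\[
\theta^{-k}\|D^jG_t^k(x)\|\le T!\,QM_k^T\le\exp\big(2T\cdot T!\,L\Lambda\big)\le\exp(Q^3)=Q_t,
\]
where we used \eqref{Q}. This is \eqref{indB}, and the theorem is proved.

\step{4}{The corollary}
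The lower bound is Theorem \ref{lower}(a). The data \eqref{planar}--\eqref{init} satisfy all the hypotheses of Theorem \ref{upper} with $d=2$ and with $CL$ in place of $L$, where $C\ge1$ depends only on $T$ and $\omega$. The constant step $\alpha=1/\exp_{T-2}((CL)^c)$ halves the cost within $\lceil CL/\alpha\rceil$ iterations. This number is at most $\exp_{T-2}(L^{c'})$ for a suitable $c'$. \qed

\subsection{Proof of Theorem \ref{near}}\label{proofnear}
Let $N=T-2\ge1$ and $0<\alpha\le\frac12$. By \eqref{iter}, we have $F_{T-1}^k(x)=\varepsilon(1-\alpha)^k(1-x^2)$ and $F_{T-1-j}^k=P_j^k$ for $1\le j\le N+1$. Here \eqref{rec} is taken with
\[
\lambda=1,\qquad \omega(p)=1-p^2,\qquad \beta_k=0,\qquad \gamma_k=2\varepsilon^2\alpha(1-\alpha)^{2k}.
\]
All these maps are polynomials. Put $r_k=\max\{2,4\gamma_k^{-1/2}\}$, so that $r_k\le r_{k+1}\le2r_k$.

\step{1}{Large states escape}
We claim that, for complex $z$ with $|z|\ge r_k$ and for $0\le j\le N$,
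\begin{equation}\label{esc}
|P_{j+1}^k(z)|\ge|z|,\qquad |S_j^k(z)|\ge5|z| .
\end{equation}
The first inequality holds for $k=0$. Assume it for some $k$ and all $j$. Then $H=H_j^k$ satisfies $|H(z)|\ge|z|$ for $|z|\ge r_k$. So $H$ is not constant, and its zeros $z_i$ satisfy $|z_i|<r_k$. For $|z|\ge r_k$ we obtain
\[
\operatorname{Re}\frac{zH'(z)}{H(z)}=\sum_i\operatorname{Re}\frac1{1-z_i/z}\ge\frac12,
\qquad\text{hence}\qquad
|(1-H^2)HH'|\ge\frac{3|H|^4}{8|z|}\ge\frac38|z|^3 .
\]
Since $S_j^k(z)=z+\gamma_k(1-H^2)HH'$ and $\gamma_k|z|^2\ge16$, the second inequality holds for $k$. By \eqref{rec}, the first then holds for $k+1$.

Suppose that $|P_{N+1}^k|\ge r_k$ on a nondegenerate subinterval of $[-1,1]$, for some $k$. On this interval, \eqref{esc} gives $|P_{N+1}^l|\ge5^{l-k}r_k\ge r_l$ for all $l\ge k$, and therefore $|H_{N+1}^l|\ge2\cdot5^{l-k}$. Thus $|G_0^l|\ge3\varepsilon\,2^{-l}25^{l-k}$ there, and $\J(\varphi^l)\to\infty$.

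From now on, assume that $\J(\varphi^l)$ does not tend to infinity. Proposition \ref{core}(b) then implies
\begin{equation}\label{noesc}
\gamma_kA_N(k)\le640\cdot20^N\,r_{k+1}\qquad\forall k\ge0 .
\end{equation}

\step{2}{The slopes leave a neighbourhood of one}
Let $K=\lceil1/\alpha\rceil$ and $\nu=2\varepsilon^24^{-9}$. Since $1-\alpha\ge4^{-\alpha}$ and $K\alpha\le\frac32$, we have $\gamma_k\ge\nu/K$ for $k\le3K$. By \eqref{slopes}, $a_j(K)\ge1+\nu$ for every $j$. With $b_j=\nu(1+\nu)^{2(j-1)}$, it follows that
\[
e_j(k)\ge b_j/K\quad(K\le k\le3K),\qquad a_j(2K)\ge b_j .
\]
Fix $j_0$, depending only on $\varepsilon$, with $b_{j_0}\ge20$, and let $N\ge j_0$. Then $A_N(3K)\ge20^{N-j_0}a_N(3K)$. So \eqref{noesc} with $k=3K$ gives
\begin{equation}\label{cap}
a_N(3K)\le C_\varepsilon K^{3/2},
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$.

\step{3}{Conclusion}
If at least half of the indices $2K\le k<3K$ had $e_N(k)>1$, then $a_N(3K)\ge b_N2^{K/2}$. Since $K^{3/2}2^{-K/2}$ is bounded and $b_N\to\infty$, this contradicts \eqref{cap} once $N$ is large in terms of $\varepsilon$.

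For such $N$, at least $K/2$ of these indices have $e_N(k)\le1$, and the sum of $e_{j_0}(k)$ over them is at least $10$. Proposition \ref{core}(a) with $\sigma=2$, together with \eqref{cap}, gives
\[
Z^2\le C_\varepsilon(2/\alpha)^{3/2},\qquad Z=\exp_{N-j_0+1}(2).
\]
If $N$ is also so large that $Z^{1/2}>2^{3/2}C_\varepsilon$, then $\alpha<1/Z$. Choose $\tau\ge j_0+1$ such that all these conditions on $N$ hold when $T>\tau$. Then $\alpha<1/\exp_{T-\tau}(1)$, which proves the theorem. \qed

\end{document}
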